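# Nash Stability in FEN-Hedonic Games with Distance-Based Preferences via Graph Colouring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hedonic game with distance-based preferences, each player ranks a total of at most $d$ friends and enemies and judges a coalition by its distance to this ranking. Rey and Rey (2022) showed that, already for $d=6$, it is NP-complete to decide whether such a game has a Nash-stable outcome. We give a short proof for every fixed $d\ge 5$. The players are the vertices of a graph of maximum degree at most four, together with three colours, and the Nash-stable outcomes are exactly the proper colourings. The proof applies whenever dissatisfaction is a fixed, strictly increasing function of the distances for friends and for enemies, which includes the 1-norm and the 2-norm.

## 1 Introduction

In a hedonic game, players split into coalitions, and each player cares only about their own coalition. An outcome is Nash-stable if nobody gains by moving alone. Such an outcome need not exist, so it is natural to ask how hard its existence is to decide.

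Rey and Rey (2022) answer this question for a compact model in which each player knows a bounded number of friends and enemies and is neutral towards everybody else: the problem is NP-complete. The key idea of our proof is that two enemies cannot spoil three coalitions. If a player has two enemies and three equally liked friends who avoid each other, then the player can always join a friend without meeting an enemy, and will settle for nothing less. This is the constraint that a vertex has to meet in a proper 3-colouring.

### 1.1 Related Work

Hedonic games were formalized by Banerjee, Konishi, and Sönmez (2001) and Bogomolnaia and Jackson (2002). The closest work is that of Rey and Rey (2022, Theorem 21), to whom both the model and the theorem are due. Adapting a construction of Peters (2016), they reduce from Exact Cover by Three Sets with bounded occurrences. Their game has interconnected gadgets of two players per element and four players per set, with four kinds of ballots. Each player knows at most six others and is known by at most four.

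For additively separable games, NP-completeness was shown by Olsen (2009) and Sung and Dimitrov (2010). Later hardness results cover restricted valuations (Brandt, Bullinger, and Tappe, 2022), bounded degree and weights (Hanaka and Lampis, 2022), and friend-oriented preferences of bounded degree (Chen et al., 2023).

Several of our ingredients have been used before. Gairing and Savani (2015) restrict the number of coalitions by auxiliary players. Hanaka and Lampis (2022) view stable partitions as colourings and use a palette of players who are forced apart. Hanaka et al. (2019) keep degrees small with auxiliary players who are forced to stay together, as we do in Corollary 7. Once the palette is in place, our vertices play a directed anti-coordination game in the sense of Kun, Powers, and Reyzin (2013). Those authors prove hardness for such games by a different reduction, with unbounded out-degree, and they use the pigeonhole principle to bound the price of anarchy. What we add is the combination of a palette with an orientation of out-degree at most two, which removes the need for any further gadget.

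### 1.2 Contribution

We recall the model in Section 3 and prove NP-completeness for every fixed $d\ge5$ in Section 5. The reduction adds three players to the input graph and uses two kinds of ballots. A single argument describes all stable outcomes and thereby gives both directions. The only complexity result we import is the NP-completeness of 3-colouring for graphs of maximum degree at most four. Although the model does not require it, we also show that hardness persists if each player is known by at most three others.

Section 4 contains a brief proof of the compatibility theorem of Rey and Rey (2022, Theorem 16). It is not needed for Section 5.

## 2 Preliminaries

### 2.1 Hedonic Games

A *hedonic game* $\langle N,\succeq\rangle$ consists of a finite set $N$ of players and, for each $i\in N$, a weak order $\succeq_i$ over the coalitions $C\subseteq N$ that contain $i$. A *coalition structure* $\Gamma$ is a partition of $N$, and $\Gamma(i)$ is the part containing $i$.

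The *options* of $i$ in $\Gamma$ are the coalitions $C\cup\{i\}$ with $C\in\Gamma\cup\{\emptyset\}$. Thus, as usual and as in the proofs of Rey and Rey, playing alone is always an option. We call $i$ *content* if $\Gamma(i)$ is one of $i$'s best options, and $\Gamma$ *Nash-stable* if all players are content.

### 2.2 Distance Measures

For a weak order $\unrhd$, we write $\rhd$ for strict preference and $\sim$ for a tie. A *resolution* of a weak order is a strict linear order obtained by breaking its ties. The *Kendall-tau distance* $\tau(\alpha,\beta)$ of two strict linear orders on the same set is the number of unordered pairs on which they disagree. For weak orders $\pi$ and $\sigma$, the *directed Hausdorff–Kendall-tau distance* is

$$\overrightarrow{\tau}(\pi,\sigma)=\max_{\beta}\min_{\alpha}\tau(\alpha,\beta),$$

where $\beta$ ranges over the resolutions of $\sigma$ and $\alpha$ over those of $\pi$.

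## 3 The Model

We follow Rey and Rey (2022). Each player $i$ has disjoint sets $N_i^+,N_i^-\subseteq N\setminus\{i\}$ of *friends* and *enemies*. These are the players that $i$ *knows*, and their total number is at most a constant $d$. Player $i$ ranks them in a *ballot*

$$\unrhd_i=\big(\unrhd_i(N_i^+)\mid i\mid \unrhd_i(N_i^-)\big).$$

This is a weak order, read from best to worst, in which the bars denote strict preference. Its restrictions to $N_i^+\cup\{i\}$ and $N_i^-\cup\{i\}$ are denoted by $\unrhd_i^+$ and $\unrhd_i^-$.

Let $\unrhd_i(S)$ be the restriction of the ballot to $S$, and let $\overleftarrow{\unrhd_i}(S)$ be its reverse. A coalition $C\ni i$ is encoded by the two weak orders

$$C_i^+=\big(\unrhd_i(N_i^+\cap C)\mid i\mid\overleftarrow{\unrhd_i}(N_i^+\setminus C)\big),\qquad 
C_i^-=\big(\overleftarrow{\unrhd_i}(N_i^-\cap C)\mid i\mid\unrhd_i(N_i^-\setminus C)\big).$$

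Its distances to the ballot are

$$\delta_i^+(C)=\overrightarrow{\tau}(\unrhd_i^+,C_i^+),\qquad \delta_i^-(C)=\overrightarrow{\tau}(\unrhd_i^-,C_i^-),\qquad \delta_i(C)=g\big(\delta_i^+(C),\delta_i^-(C)\big).$$

Setting $A\succeq_i B\iff\delta_i(A)\le\delta_i(B)$ yields a *hedonic game with distance-based preferences*.

Rey and Rey take $g(x,y)=x+y$ and also consider $g(x,y)=\sqrt{x^2+y^2}$. Throughout this paper, $g$ is any fixed real function that is strictly increasing in each argument.

**Example 1.** Let $v$ have the ballot $(c_1\sim c_2\sim c_3\mid v\mid x\sim y)$, and let $C=\{v,c_1,x\}$. Then $C_v^+=(c_1\mid v\mid c_2\sim c_3)$ and $C_v^-=(x\mid v\mid y)$, so that $\delta_v^+(C)=2$ and $\delta_v^-(C)=1$.

## 4 Axiomatic Analysis

In this section we fix a player $i$ and drop the index. Rey and Rey observe that their distances are additive. We derive this directly and obtain their compatibility theorem as a consequence.

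For a friend $x$, let $w(x)$ be the number of players strictly below $x$ in $\unrhd^+$. For an enemy $x$, let $w(x)$ be the number of players strictly above $x$ in $\unrhd^-$. Both counts include $i$. Write $w(S)=\sum_{x\in S}w(x)$.

**Proposition 2** (cf. Rey and Rey, 2022, Proposition 4)**.** *Every coalition $C\ni i$ satisfies $\delta^+(C)=w(N^+\setminus C)$ and $\delta^-(C)=w(N^-\cap C)$.*

*Proof.* The minimum in $\overrightarrow{\tau}(\pi,\sigma)$ is attained by breaking the ties of $\pi$ as in $\beta$, so it counts the strict comparisons of $\pi$ that $\beta$ reverses. The maximum is then attained by breaking the ties of $\sigma$ against $\pi$. Hence $\overrightarrow{\tau}(\pi,\sigma)$ counts the strict comparisons of $\pi$ that are reversed or tied in $\sigma$.

By the definition of $C^+$, a comparison $x\rhd y$ of $\unrhd^+$ is preserved if $x\in C$ and reversed otherwise. By the definition of $C^-$, a comparison $x\rhd y$ of $\unrhd^-$ is reversed if $y\in C$ and preserved otherwise. Counting these comparisons gives both formulas. ∎

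**Definition 3** (polarized responsive extension; Kerkmann et al., 2020)**.** For coalitions $A,B\ni i$, write $A\succeq^{+0-}B$ if there are injections $\phi\colon B\cap N^+\to A\cap N^+$ and $\psi\colon A\cap N^-\to B\cap N^-$ such that $\phi(j)\unrhd j$ and $k\unrhd\psi(k)$ for all $j$ and $k$ in the respective domains.

**Theorem 4.** *In a hedonic game with distance-based preferences, $A\succeq^{+0-}B$ implies $A\succeq B$.*

*Proof.* Weights are positive, and neither injection decreases them. Thus $w(A\cap N^+)\ge w(B\cap N^+)$ and $w(A\cap N^-)\le w(B\cap N^-)$. By Proposition 2, $\delta^+(A)\le\delta^+(B)$ and $\delta^-(A)\le\delta^-(B)$. Since $g$ is increasing, $\delta(A)\le\delta(B)$. ∎

## 5 Stability

Our reduction only uses ballots for which the distances can be read off the definition.

**Observation 5.** *If player $i$ ranks all friends equally and all enemies equally, then $\delta_i^+(C)=|N_i^+\setminus C|$ and $\delta_i^-(C)=|N_i^-\cap C|$ for every coalition $C\ni i$.*

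*Proof.* The resolutions $\alpha$ of $\unrhd_i^+$ are the orders with $i$ last. In any resolution $\beta$ of $C_i^+$, the players after $i$ are those in $N_i^+\setminus C$. Hence $\tau(\alpha,\beta)\ge|N_i^+\setminus C|$, with equality if $\alpha$ arises from $\beta$ by moving $i$ to the end. For enemies, move $i$ to the front instead, past the players in $N_i^-\cap C$. ∎

**Theorem 6.** *Fix $d\ge5$ and a function $g$ that is strictly increasing in each argument. Deciding whether a hedonic game with distance-based preferences has a Nash-stable coalition structure is NP-complete.*

*Proof.* The problem is in NP. In a given coalition structure, each player has at most $|N|+1$ options, and comparing two of them involves only orders on at most $d+1$ players.

For the lower bound, we reduce from 3-colourability of graphs of maximum degree at most four, which is NP-complete (Garey, Johnson, and Stockmeyer, 1976). Given such a graph $G=(V,E)$, we first direct its edges so that each vertex has at most two outgoing and at most two incoming edges. To do so, join a temporary vertex to all vertices of odd degree, follow an Euler tour in each component, and delete the temporary vertex.

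The players are the vertices in $V$ and three *colours* $c_1,c_2,c_3$.

- Each colour $c_k$ dislikes the other two colours. Its ballot is $\big(\ \mid c_k\mid\{c_\ell:\ell\ne k\}_\sim\big)$.
- Each vertex $v$ likes the colours and dislikes its out-neighbours. Its ballot is $\big(c_1\sim c_2\sim c_3\mid v\mid\{u: v\to u\}_\sim\big)$.

Here $S_\sim$ means that all players in $S$ are tied. The game is built in polynomial time, each player knows at most five others, and Observation 5 applies to everyone.

Let $\Gamma$ be a coalition structure. A colour has no friends and can play alone, so it is content exactly if its coalition contains no other colour. Stability therefore requires $\Gamma(c_1),\Gamma(c_2),\Gamma(c_3)$ to be distinct, which we assume from now on.

Every option $C$ of a vertex $v$ then contains at most one colour, so

$$\delta_v^+(C)\ge2\quad\text{and}\quad\delta_v^-(C)\ge0.$$

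Equality holds in both exactly if $C$ contains a colour and no enemy of $v$. Such an option exists, because $v$ has at most two enemies and they cannot meet all three coalitions $\Gamma(c_k)$. As $g$ is strictly increasing in each argument, *$v$ is content if and only if $\Gamma(v)$ contains a colour and no out-neighbour of $v$.*

Every edge of $G$ is directed out of one of its endpoints. Consequently, the Nash-stable coalition structures are precisely those of the form

$$\big\{V_1\cup\{c_1\},\ V_2\cup\{c_2\},\ V_3\cup\{c_3\}\big\},$$

where $V_1,V_2,V_3$ are independent sets of $G$, possibly empty, that partition $V$. Such sets exist if and only if $G$ is 3-colourable. ∎

In this game the colours are known by all vertices, which the model permits. In the games constructed by Rey and Rey, each player is also known by only a bounded number of others. Copying the colours recovers this property.

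**Corollary 7.** *Theorem 6 remains true if each player is known by at most three others.*

*Proof.* Let $V=\{v_1,\dots,v_n\}$ and $c_k^0=c_k$. For $1\le j\le n$ and $1\le k\le3$, add a copy $c_k^j$ with the ballot $(c_k^{j-1}\mid c_k^j\mid\ )$. Replace the friends of $v_j$ by $c_1^j\sim c_2^j\sim c_3^j$. Now each colour is known by at most three players, and each copy or vertex by at most two.

A copy is content exactly if it shares a coalition with its only friend. Hence all copies are content exactly if $\Gamma(c_k^j)=\Gamma(c_k)$ for all $j$ and $k$. For such $\Gamma$, the analysis of colours and vertices is unchanged. The Nash-stable coalition structures are thus the ones above, with each copy added to the coalition of its colour. ∎

## 6 Conclusion and Future Work

Three additional players suffice to turn 3-colouring of graphs of maximum degree at most four into Nash stability under distance-based preferences. This gives NP-completeness for every fixed $d\ge5$ and every fixed, strictly increasing combination of the two distances. We have not tried to minimize $d$. For future work, it would be interesting to find an equally direct argument for individual stability. There a vertex may be turned away by its in-neighbours, so the present reduction does not carry over as it stands.
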